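# What Can a Bounded Memory Inherit from Solomonoff Induction?

Claude

*Autonomous unpublished manuscript*

## The Worst-Case Window Tax, and the Prices of Order Invariance and Bayesian Form

**Abstract.** A learned state is expected to outperform a context window of the same size, especially when the task has a description far shorter than either. We show that in the worst case it gains nothing to first order. A predictor reads $n$ i.i.d. demonstrations of $L$ bits once, keeps $b$ bits between them, and computes without limit. The data come from one of $2^S$ known tasks. If $S,L\le n$, $\log n=o(\min\{S,L\})$ and $SL\le b=o(nL)$, the minimax log-loss regret on the hardest class is $(1+o(1))\,nSL/b$, which a sliding window attains. Solomonoff's predictor pays $S+O(\log n)$ on such a class.

The lower bound comes from a structure theorem. On almost every class of binary concepts with symmetric label noise, a state too small to store an identifying sample holds only the evidence of about $b/L$ raw demonstrations. At these horizons the memory needed to learn therefore has a sharp threshold: sample complexity times demonstration length.

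We then give two classes on which a small state does attain Solomonoff's bound. On the first, order invariance restores a tax of order $SL/b$ per step. On the second, a Bayes mixture with uniformly bounded predictive odds, under any prior, has linear regret unless its state is a constant fraction of the prompt. No computational assumption is used. The hard classes are random tables and are not explicit.

## 1 Introduction

Recurrent layers, state-space models, compressed caches and running summaries share a promise. A window spends its bits on raw tokens, whereas a learned state can spend them on conclusions. A state many times larger than the description of a task should find that task once and keep it, as Solomonoff's predictor does [2]. We call this claim (R).

Ozelim, Uthamacumaran and Zenil [1, §8] price the window. A model that sees $W$ symbols may have to identify its task repeatedly, and on $2^S$ memoryless tasks their *window tax* is at most $S/(W+1)$ bits per step. They give no general rate. Their copy witness has an identity too long for the window, and their bound for recurrent state also needs more task information than the state can hold. Neither addresses the regime in which (R) is plausible.

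Memory–sample lower bounds show that (R) can fail. A random class of $2^S$ concepts on $L$-bit inputs needs $\Omega(SL)$ bits of memory or exponentially many examples [4–7]. When labels have correlation $\eta$ with the concept, the best bound we know is $\Omega(SL/\eta)$, due to Garg, Kothari, Liu and Raz [8]. Storing an identifying sample takes order $SL/\eta^2$ bits, and they conjecture that this order is necessary for parities. A demonstration carries order $\eta^2$ bits of evidence, so their bound reaches only tasks worth order $(SL/b)^2$ bits per step. It leaves room for a quadratic improvement on the window.

**Contributions.** The parameter ranges are given with each statement.

1. *State* (Section 3). On almost every noisy concept class, below the learning threshold, any $b$-bit state holds the evidence of a buffer of about $b/L$ demonstrations. For random classes this gives the $\eta^{-2}$ law with its leading constant.
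2. *Rate* (Section 4). In the regime of the abstract, the worst-case tax over all $b$-bit memories is $(1+o(1))SL/b$ per step. The cap of [1] is attained to first order, on memoryless tasks.
3. *Order* (Section 5). Order invariance, one of the Bayesian nulls of [1, §10], can impose a tax of this order on a class that is otherwise free of it.
4. *Form* (Section 6). Being a Bayes mixture with bounded odds can require memory linear in the horizon, on a class where an order-invariant predictor needs $S+1$ bits.

**How to read this paper.** Section 2 fixes the model. Every lower bound follows from Theorem 3.1. Proofs are in Appendices A–C, and Appendix D records antecedents.

**What is claimed and what is not.** The results concern a single pass over the prompt, at horizons below a small exponential in $\min\{S,L\}$. They are statements about worst-case and random classes. They say nothing about natural text, and they do not settle the conjecture of [8] for parities.

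## 2 Background and the window cap

Logarithms are base 2 and $n\ge2$. A *demonstration* is a symbol of a finite alphabet, and a *prompt* is a sequence of demonstrations. A *task* $\mu$ is a law on the alphabet, sampled independently at each step. A predictor $q$ outputs a subprobability vector after each prompt. Its regret is
$$R_n(q;\mu):=\mathbb E_\mu\log\frac{\mu(X_{1:n})}{q(X_{1:n})}.$$
We write $\bar R_n(q)$ for the average of this quantity over a finite class.

**Definition 2.1 (Bounded state).** A deterministic *$b$-bit machine* has a fixed initial state and updates $V_t=u_t(V_{t-1},X_t)$, where each $V_t$ takes at most $2^b$ values. A *$b$-bit predictor* bases its next prediction on $(t,V_t)$. All maps are arbitrary and may depend on the class and the horizon. In a randomised predictor they also depend on a seed independent of the data, and losses are averaged over the seed.

A predictor is *order invariant* if permuting the prompt does not change the law of the predicted vector.

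Weights, the clock, randomness and computation are free. The definition covers any architecture that retains at most $b$ bits between demonstrations and does not reread the prompt.

**Fact 2.2 (The cap; after [9, 10, 1]).** *On any class of $2^S$ tasks over at most $2^L$ symbols, a sliding window of $\lfloor b/L\rfloor$ demonstrations achieves*
$$R_n(q;\mu)\le S+nSL/b$$
*on every task. So does a randomised order-invariant $b$-bit predictor.*

(Proof: Appendix B.)

## 3 What a bounded state can hold

Let $\mathcal Y:=\{0,1\}^{L-1}$ and $\mathcal X:=\mathcal Y\times\{\pm1\}$, with uniform law $U$. A demonstration $(y,a)$ consists of a *query* and a *label*. A *table* assigns a concept $h_s:\mathcal Y\to\{\pm1\}$ to each of $2^S$ *keys* $s$. For a bias $\eta\in(0,1]$, put
$$\ell_s(y,a):=1+\eta\,a\,h_s(y),\qquad \mu_s:=\ell_s\,U .$$
The evidence per demonstration is
$$I=I(\eta):=D(\mu_s\|U)=1-H_2\!\left(\tfrac{1+\eta}2\right),\qquad \frac{\eta^2}{2\ln2}\le I\le\eta^2,$$
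where $H_2$ is binary entropy. Write $P_s$ and $P_0$ for sampling from $\mu_s$ and from $U$, and put $\bar P:=2^{-S}\sum_sP_s$.

A *buffer* is a subset $A\subseteq\mathcal X$ with distinct queries. Its likelihood ratio is $\ell_s(A):=\prod_{x\in A}\ell_s(x)$. We discard abnormally large values by setting
$$f_s(A):=\ell_s(A)\,\mathbf 1\Big\{\log\ell_s(A)\le I|A|+10\sqrt{S\log n}\Big\}.$$
Finally, let
$$w(b):=\Big\lceil \frac b{L-21\log n}\Big\rceil .$$

**Theorem 3.1 (Buffer theorem).** *Let $S,L\le n$, $L>21\log n$ and $b\ge1$. Suppose that $w:=w(b)$ satisfies*
$$w\le n,\qquad Iw\le S-50\sqrt{S\log n}. \tag{1}$$
*For all but a $2^{-n}$ fraction of tables, the following hold for every deterministic $b$-bit machine and every $t\le n$.*

*(i) (Representation.) There is a buffer $A_t\subseteq\{X_1,\dots,X_t\}$, determined by $X_{1:t}$, with $|A_t|<w$ and*
$$2^{-S}\sum_s\sum_v\Big|P_s(V_t=v)-\mathbb E_0\big[\mathbf 1\{V_t=v\}\,f_s(A_t)\big]\Big|\le n^{-4}.$$

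*(ii) (Indistinguishability.)*
$$\sum_v\big|\bar P(V_t=v)-P_0(V_t=v)\big|\le n^{-4}.$$

(Proof: Appendix A.)

We call a table *good for $b$ bits* at bias $\eta$ if it satisfies (ii).

**In words.** Whatever the machine computes, the likelihood of the key given its state is close to an average of likelihoods of small buffers. Counters, hashes and learned features hold no evidence beyond what such a buffer holds. These buffers are too small to identify the key, and the machine cannot even tell the data from noise.

The proof builds the buffer alongside the machine. When it overflows, the state is too small to determine all of it. The possible buffers then split into groups, each with a common core and a widely spread remainder. The evidence in the remainder averages out, so only the core is kept.

**Corollary 3.2 (The memory threshold).** *Fix $\varepsilon\in(0,1)$. Let $n\to\infty$ with $S,L,2S/I\le n$ and $\log n=o(\min\{S,L\})$; the bias may vary with $n$. For a $1-o(1)$ fraction of tables:*

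*(i) if $b\le(1-\varepsilon)SL/I$, every $b$-bit predictor has $\bar R_n\ge nI-1$;*

*(ii) if $b\ge(1+\varepsilon)SL/I$, some $b$-bit machine identifies a uniformly random key with probability $1-o(1)$.*

(Proof: Appendix B.)

The predictor that always outputs $U$ has regret exactly $nI$. Below the threshold, learning therefore saves at most one bit over the entire run.

## 4 In the worst case no state beats the window

Define
$$\mathcal R_n(S,L,b):=\sup_{\mathcal F}\ \inf_q\ \max_{\mu\in\mathcal F}R_n(q;\mu),$$
where $\mathcal F$ ranges over classes of at most $2^S$ tasks on $2^L$ symbols, and $q$ over $b$-bit predictors.

**Theorem 4.1 (The window tax for arbitrary state).** *Let $S,L\le n$, $L>21\log n$, $S>2500\log n$, $b\ge SL$ and $w(b+L)\le n$. Then*
$$n\,\frac{S-50\sqrt{S\log n}}{w(b+L)}-1\ \le\ \mathcal R_n(S,L,b)\ \le\ S+\frac{nSL}b .$$
*In particular, if $S,L\le n$, $\log n=o(\min\{S,L\})$ and $SL\le b=o(nL)$, then*
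$$\mathcal R_n(S,L,b)=(1+o(1))\,\frac{nSL}b .$$

(Proof: Appendix B.)

**In words.** The state could hold the description of the task at least $L$ times over. It still pays for that description once per $b/L$ demonstrations, just as a window does.

The hard class can be taken computable. Round $\eta$ down to a multiple of $n^{-3}$, which changes the lower bound by $o(1)$, and take the first good table. Goodness is decidable by finite search. Every task then has Kolmogorov complexity at most $S+O(\log n)$, which bounds the regret of Solomonoff's predictor at every horizon [2].

## 5 Order invariance brings the tax back

Some classes avoid the tax because part of the data explains how to read the rest. The next two sections ask whether a predictor can use this structure while keeping the symmetries of Bayesian inference. Both assume
$$10^4\log n\le S\le L\le n,\qquad SL\le b\le nL/4, \tag{2}$$
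and use the parameters
$$W:=\lceil b/L\rceil,\qquad r:=\big\lceil2\sqrt{W/S}\,\big\rceil,\qquad \eta:=1/r .$$
These satisfy
$$w(b+L)\le2W\le n,\qquad \frac S{9W}\le\eta^2\le\frac S{4W}\le\frac14 .$$
Hence (1) holds for $b+L$ bits. Fix one table that is good for $b+L$ bits, at the corresponding bias, for all of the at most $n^2$ integers $b$ in (2).

Enlarge the alphabet by one symbol for each key. Let $m$ be the power of two in $[16S,32S)$. Split the queries into $m$ equal groups, and write $i(y)$ for the group of $y$. For $\sigma\in\{\pm1\}^m$, the task $\mu_{s,\sigma}$ emits the key symbol $s$ with probability $\frac12$. Otherwise it emits a uniform query $y$ with a label of mean $\eta\,\sigma_{i(y)}h_s(y)$. Call this class $\mathcal F_{\rm ord}$.

For a prompt $Z$, let $Z^\sharp$ be the same prompt with its key symbols moved to the end. With the task uniform on the class and $Z$ of length $t$, define the *excess loss* and the *order residual*:
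$$e_t:=\mathbb E\,D\big(\mu_{s,\sigma}\,\|\,q(\cdot\mid Z)\big),\qquad \varrho_t:=\mathbb E\,\big\|q(\cdot\mid Z)-q(\cdot\mid Z^\sharp)\big\|_1 .$$
For a randomised predictor, take the infimum over couplings of the two predictions at each prompt. Order invariance then gives $\varrho_t=0$.

**Theorem 5.1 (The price of order invariance).** *Assume (2).*

*(i) A deterministic predictor with $O(S\log n)$ bits of state satisfies $q(z)\ge2^{-S-m-1}\mu(z)$ for every $\mu\in\mathcal F_{\rm ord}$ and every prompt $z$ of length at most $n$.*

*(ii) Every $b$-bit predictor satisfies, for every $t<n$,*
$$e_t+\varrho_t\ \ge\ \frac S{1200\,W}.$$

*Hence the minimax regret of order-invariant $b$-bit predictors on $\mathcal F_{\rm ord}$ is $\Theta(nSL/b)$.*

(Proof: Appendix C.)

**In words.** A small state has regret $O(S)$ in every order of presentation. A predictor whose *predictions* must also be independent of the order pays the window tax again, up to a constant factor. On this class, a bounded model that loses much less than that must show order effects.

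## 6 What Bayesian form costs

A *Bayes mixture* is a law $\xi(z)=\int\prod_t\theta(z_t)\,d\Pi(\theta)$, where $\Pi$ is any prior on laws of one demonstration. The prior need not be computable or supported on the declared class. Such a mixture assigns the same total probability to every ordering of a prompt, which is stronger than order invariance of its predictions.

**Definition 6.1 (Bounded odds).** A mixture has *odds bound* $\lambda\ge1$ if $\xi(zx)\le2^\lambda\xi(zx')$ for all prompts $z$ of length below $n$ and all $x,x'\in\mathcal X$.

A floor of $2^{-\lambda}$ on the conditional probability of each labelled demonstration implies this bound.

Let $\nu_s$ emit the key symbol $s$ with probability $\frac12$, and otherwise a uniform query $y$ with a label of mean $\frac12h_s(y)$. Call this class $\mathcal F_{\rm Bay}$. Its uniform mixture has odds bound $\log3$.

**Theorem 6.2 (The price of Bayesian form).** *Assume (2).*

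*(i) A deterministic order-invariant predictor with $S+1$ bits of state satisfies $q(z)\ge2^{-S-1}\nu_s(z)$ for every key $s$ and every prompt $z$.*

*(ii) Let $q$ be a deterministic $b$-bit predictor. Suppose that some Bayes mixture $\xi$ with odds bound $\lambda$ satisfies $2^{-\gamma}\xi(z)\le q(z)\le2^\gamma\xi(z)$ on all prompts of length at most $n$. Then, on $\mathcal F_{\rm Bay}$,*
$$\bar R_n(q)\ \ge\ \frac n{11}-3\lambda\sqrt{nW}-(7\gamma+9)\sqrt{W/S}.$$
*In particular, if $q$ is itself such a mixture and $W\le n/(10^4\lambda^2)$, then $\bar R_n(q)\ge n/20$.*

(Proof: Appendix C.)

**In words.** A window's regret per step falls as its size grows. On this class, a mixture with constant odds bound keeps losing a constant amount per step until its state has $\Omega(nL)$ bits. The conclusion is robust, since a discrepancy of a small multiple of $n\sqrt{S/W}$ bits from the mixture still leaves linear regret.

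## 7 Discussion

Claim (R) treats the ability to store a task as the ability to find it. On a random class the evidence that leads to the task cannot be stored more compactly, to first order, than the demonstrations that carry it.

| Practice | Result | What follows, in the stated ranges |
|---|---|---|
| Replacing a window by a compressed state | Theorem 4.1 | A first-order improvement on the cap must use structure in the task class. |
| Sizing memory by task description length | Corollary 3.2 | Random classes need sample complexity times demonstration length. |
| Treating order effects as a defect | Theorem 5.1 | At fixed memory, low regret can require them. |
| Describing a bounded-state model as Bayesian | Theorem 6.2 | Low regret can exclude every prior with bounded odds. |

**Limitations.** The tables have exponential size, and we know no efficiently computable class with the same threshold. Rereading the prompt is outside the model. The leading constant is established in Sections 3 and 4 only. Theorem 6.2 uses the odds bound for concentration, and we make no claim without it.

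**Conclusion.** A bounded memory always inherits Solomonoff's bound in repeated form, paying the identification cost once per window. In the worst case, over the ranges above, no design improves on this to first order. Where a small state does pay only once, it may have to give up order invariance or Bayesian form to do so.

## Appendix A. The buffer theorem

**Conventions.** Put
$$\delta:=n^{-6},\qquad\kappa:=2n/\delta^2,\qquad\Delta:=10\sqrt{S\log n},\qquad\Lambda_j:=2^{Ij+\Delta}.$$
The hypotheses imply $n>150$, $\log n\le S$ and
$$2^{Iw+2\Delta}\le2^Sn^{-30}. \tag{3}$$
We write $\operatorname{avg}_s$ for the average over keys. The symbol $\mathbb E_h$ denotes expectation over one uniformly random concept, and for that concept we drop the key subscript. A set $B$ is *compatible* with a buffer $A$ if the two are disjoint and $A\cup B$ is a buffer of size at most $w$.

### A.1 Properties of a random table

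**Lemma A.1 (Truncation).** *For every buffer $A$ with $|A|\le w$, we have $\mathbb E_h\ell(A)=1$ and $\mathbb E_h[\ell(A)-f(A)]\le\delta$.*

*Proof.* The queries are distinct, so the factors of $\ell(A)$ are independent with mean one. Tilt the law of $h$ by $\ell(A)$. The second expectation is then the tilted probability that $\ell(A)>\Lambda_j$, where $j=|A|$.

Under the tilted law, $\ln\ell(A)$ is a sum of $j$ independent copies of a variable $T$ that equals $\ln(1\pm\eta)$ with probability $(1\pm\eta)/2$. We have $T\le\ln2$ and $\mathbb ET=I\ln2$. The inequality $x\ln^2x\le(x-1)^2$ gives $\mathbb ET^2\le\eta^2$.

Since $e^x\le1+x+x^2$ for $x\le1$, every $u\in[0,1]$ satisfies
$$\mathbb Ee^{uT}\le\exp(uI\ln2+u^2\eta^2).$$
Also $j\eta^2\le2S\ln2$ by (1). Chernoff's bound with $u=\sqrt{(\log n)/S}$ bounds the probability by $2^{2u^2S-u\Delta}=n^{-8}$. ∎

**Lemma A.2 (Uniform estimates).** *All but a $2^{-n}$ fraction of tables have the following properties, for every buffer $A$ with $|A|\le w$.*

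*(a) $|\operatorname{avg}_sf_s(A)-1|\le2\delta$.*

*(b) For every compatible $B$,*
$$\operatorname{avg}_s|f_s(A\cup B)-f_s(A)f_s(B)|\le4\delta.$$

*(c) Let $j\ge1$ and $J:=\lceil\Lambda_j/\delta^2\rceil$. For every list $B_1,\dots,B_J$ of $j$-element sets, each compatible with $A$, the quantity*
$$g_s:=f_s(A)\Big(1-\frac1J\sum_if_s(B_i)\Big)^+$$
*satisfies $\operatorname{avg}_sg_s\le\mathbb E_hg+\delta$.*

*Proof.* We use Bernstein's inequality [19] in the following form. An average of $2^S$ i.i.d. variables in $[0,R]$, with mean at most one, differs from its mean by more than $\delta$ with probability at most $2\exp(-2^S\delta^2/(3R))$.

In (a) the mean lies in $[1-\delta,1]$ by Lemma A.1. In (b) the variable is at most
$$[\ell(A\cup B)-f(A\cup B)]+[\ell(A)-f(A)]\ell(B)+\ell(A)[\ell(B)-f(B)],$$
so its mean is at most $3\delta$. In both cases we may take $R=2^{Iw+2\Delta}$. By (3), each failure probability is at most $2e^{-n^{18}/3}$. There are at most $2^{2n^2}$ buffers of size at most $w$, and so at most $2^{4n^2}$ pairs.

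In (c) the mean is at most one and we may take $R=\Lambda_{|A|}$. Since $J\le2\Lambda_j/\delta^2$ and $|A|+j\le w$, inequality (3) gives
$$\frac{2^S\delta^2}{3R}\ \ge\ J\,\frac{2^S\delta^4}{6\Lambda_{|A|}\Lambda_j}\ \ge\ \frac{Jn^6}6 .$$
For each $j$ there are at most $2^{4n^2J}$ choices of $A$ and the list. Summing all these failure probabilities, with $j\le n$, gives less than $2^{-n}$. ∎

Clause (c) is what makes the threshold sharp. The list length depends only on the evidence in the $B_i$, and the range of $g$ only on the evidence in $A$. The total evidence is therefore charged once against $S$.

Fix a table as in Lemma A.2. A random set $B$ is *$\kappa$-spread* if $\Pr(T\subseteq B)\le\kappa^{-|T|}$ for every set $T$.

**Lemma A.3 (Spread evidence averages out).** *Let $A$ be a buffer. Let $B$ be a $\kappa$-spread random set of fixed size $j\ge1$ that is always compatible with $A$. Then*
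$$\operatorname{avg}_s\big|\mathbb E_Bf_s(A\cup B)-f_s(A)\big|\le20\delta .$$

*Proof.* *One random concept.* Let $B'$ be an independent copy of $B$. A query shared by $B$ and $B'$ contributes a factor $1+\eta^2$ to $\mathbb E_h\ell(B)\ell(B')$ if its two labels agree, and $1-\eta^2$ otherwise. Other queries contribute one. Hence
$$\mathbb E_h\big(\mathbb E_B\ell(B)\big)^2\le\mathbb E\,2^{|B\cap B'|}=\mathbb E_B\sum_{T\subseteq B}\Pr(T\subseteq B')\le(1+1/\kappa)^j\le1+\delta^2 .$$
The mean of $\mathbb E_B\ell(B)$ is one, so $\mathbb E_h|\mathbb E_B\ell(B)-1|\le\delta$. Lemma A.1 then gives $\mathbb E_h|\mathbb E_Bf(B)-1|\le2\delta$.

*A sampled list.* Draw $J=\lceil\Lambda_j/\delta^2\rceil$ independent copies of $B$, and put $\hat f:=J^{-1}\sum_if(B_i)$. For fixed $h$ we have $f(B)\in[0,\Lambda_j]$, so
$$\mathbb E_{\rm list}|\hat f-\mathbb E_Bf(B)|\le\sqrt{\Lambda_j\,\mathbb E_Bf(B)/J}\le\delta\sqrt{\mathbb E_Bf(B)} .$$
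The right side has $h$-expectation at most $\delta$. Thus $\mathbb E_{\rm list}\mathbb E_h(1-\hat f)^+\le3\delta$.

No query of the list occurs in $A$. For each list, therefore, $f(A)$ is independent of $\hat f$ and has mean at most one. It follows that $\mathbb E_{\rm list}\mathbb E_hg\le3\delta$.

*The fixed table.* By Jensen's inequality and Lemma A.2(c),
$$\operatorname{avg}_sf_s(A)\big(1-\mathbb E_Bf_s(B)\big)^+\le\mathbb E_{\rm list}\operatorname{avg}_sg_s\le4\delta .$$
Put $d_s:=f_s(A)-\mathbb E_Bf_s(A\cup B)$. Clause (b) now gives $\operatorname{avg}_sd_s^+\le8\delta$, and clause (a) gives $|\operatorname{avg}_sd_s|\le4\delta$. The identity $|d_s|=2d_s^+-d_s$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

*Construction.* Work under $P_0$ and start from $A_0:=\varnothing$. Put $C_t:=A_{t-1}\cup\{X_t\}$, unless the query of $X_t$ already occurs in $A_{t-1}$. In that case, which has probability at most $w2^{1-L}\le\delta$, put $C_t:=A_{t-1}$. If $|C_t|<w$, set $A_t:=C_t$.

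To treat buffers of size $w$, fix a state $v$ and define
$$\pi_v(C):=P_0(V_t=v,\ C_t=C),\qquad |C|=w.$$
Every element of $C_t$ occurs in the data, so
$$\pi_v(C)\le(n2^{-L})^w\le\kappa^{-w}\delta2^{-b}. \tag{4}$$
The last inequality uses $n\kappa=2n^{14}$ and $w(L-21\log n)\ge b$.

Let $\mathcal G$ initially be the support of $\pi_v$. While $\pi_v(\mathcal G)>\delta2^{-b}$, choose an inclusion-maximal set $A$ satisfying
$$\pi_v\{C\in\mathcal G:A\subseteq C\}\ge\kappa^{-|A|}\,\pi_v(\mathcal G).$$
The empty set qualifies, and (4) forces $|A|<w$. Call $\{C\in\mathcal G:A\subseteq C\}$ a *cell* with *core* $A$.

By maximality, every nonempty $T$ disjoint from $A$ satisfies
$$\pi_v\{C\in\mathcal G:A\cup T\subseteq C\}<\kappa^{-|A|-|T|}\pi_v(\mathcal G)\le\kappa^{-|T|}\pi_v(\text{cell}).$$
Conditionally on the cell, therefore, $C\setminus A$ is $\kappa$-spread and compatible with $A$. Remove the cell from $\mathcal G$ and repeat.

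If $V_t=v$ and $C_t$ lies in a cell, let $A_t$ be its core. If $C_t$ is left over, put $A_t:=\varnothing$. Summed over all states, the leftover event has probability at most $\delta$. In every case $A_t$ is a function of $X_{1:t}$ and has fewer than $w$ elements.

*Error.* Let $\epsilon_t$ be the left side of (i), so that $\epsilon_0=0$. One step of the machine under $\mu_s$ is a Markov kernel. Since $X_t$ is independent of $(V_{t-1},A_{t-1})$, this kernel acts as
$$\mathbb E_0\big[\mathbf 1\{V_{t-1}=\cdot\}f_s(A_{t-1})\big]\ \longmapsto\ \mathbb E_0\big[\mathbf 1\{V_t=\cdot\}f_s(A_{t-1})\ell_s(X_t)\big].$$
It also sends the law of $V_{t-1}$ under $P_s$ to that of $V_t$, and it does not increase $\ell^1$ distance. It remains to make two replacements, whose costs we average over $s$.

First replace $f_s(A_{t-1})\ell_s(X_t)$ by $f_s(C_t)$. Singletons are never truncated, so Lemma A.2(b) bounds the cost by $4\delta$ when the query is new. Repeated queries cost at most $2\delta$, by Lemma A.2(a) and $|\ell_s-1|\le1$.

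Next replace $f_s(C_t)$ by $f_s(A_t)$. Apply Lemma A.3 within each cell and weight the result by the probability of that cell. The total cost is at most $20\delta$. The leftover event costs at most $3\delta$, again by Lemma A.2(a).

Hence $\epsilon_t\le\epsilon_{t-1}+29\delta$, and so $\epsilon_t\le29n^{-5}$. This proves (i). Moving the average over $s$ inside the absolute value and applying Lemma A.2(a) bounds the left side of (ii) by $\epsilon_t+2\delta\le n^{-4}$. ∎

## Appendix B. The cap, the threshold and the rate

**Proof of Fact 2.2.** Let $\xi$ be the uniform mixture over the class, with uniform predictions on null prompts. Put $d_j:=\mathbb E_\mu D(\mu\|\xi(\cdot\mid X_{1:j}))$. Since $\xi\ge2^{-S}\mu$, we have $\sum_jd_j\le S$.

Let $W_0:=\lfloor b/L\rfloor$. Predict with $\xi$ until $W_0$ demonstrations are stored, at total cost at most $S$. Afterwards, average the predictions of $\xi$ given the first $j$ stored demonstrations, over $j=0,\dots,W_0$. By convexity each such step costs at most $S/(W_0+1)\le SL/b$.

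This argument needs only that the stored demonstrations are i.i.d. from $\mu$. That holds for a sliding window. It also holds for a uniform reservoir sample [18] read in random order, whose law is unchanged by permuting the prompt. ∎

**Lemma B.1.** *If the table is good for $b+L$ bits, with $21\log n<L\le n$, then every $b$-bit predictor has $\bar R_n\ge nI-1$ on the class $(\mu_s)$.*

*Proof.* Fix the seed and a time $t<n$. The pair $(V_t,X_{t+1})$ is the state of a $(b+L)$-bit machine. Put
$$G:=\max\big\{-L,\ \log\big(2^Lq(X_{t+1}\mid V_t)\big)\big\}.$$
Then $|G|\le L$ and $\mathbb E_02^G\le1+2^{-L}$. Jensen's inequality and goodness give
$$\mathbb E_{\bar P}G\le2^{1-L}+Ln^{-4}\le1/n .$$
The average excess loss at this step is at least $I-\mathbb E_{\bar P}G$. Sum over $t$ and average over the seed. ∎

**Proof of Theorem 4.1.** The upper bound is Fact 2.2. For the lower bound, $w(b+L)>S$, so we can choose $\eta\in(0,1]$ with
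$$I(\eta)=\frac{S-50\sqrt{S\log n}}{w(b+L)} .$$
Theorem 3.1 supplies a good table, and Lemma B.1 applies. In the asymptotic regime, $w(b+L)=(1+o(1))b/L$ and $S=o(nSL/b)$. ∎

**Proof of Corollary 3.2.** (i) At the largest permitted $b$ we have $I\,w(b+L)\le(1-\varepsilon+o(1))S$. So (1) eventually holds for $b+L$ bits, and Lemma B.1 applies.

(ii) This is Shannon's random coding argument [20]. Store $j:=\lfloor(1+\varepsilon)S/I\rfloor$ demonstrations and maximise the likelihood. Their queries are distinct with probability $1-o(1)$; condition on this event.

The log-likelihood ratio of the true key has mean $Ij$ and variance $O(j\eta^2)=O(S)$. It therefore exceeds $(1+\varepsilon/2)S$ with probability $1-o(1)$. In a random table every other concept is independent of the data, and its likelihood ratio has mean one. By Markov's inequality, the probability that any of them reaches this level is at most $2^{-\varepsilon S/2}$. The error averaged over tables is thus $o(1)$, and hence it is $o(1)$ for a $1-o(1)$ fraction of tables. ∎

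## Appendix C. Order invariance and Bayesian form

### C.1 Proof of Theorem 5.1

(i) Until a key symbol appears, put mass $\frac34$ uniformly on $\mathcal X$ and mass $\frac14$ uniformly on the keys. Since $\eta\le\frac12$, every labelled demonstration receives at least its probability under any task. The first key symbol loses a factor $2^{-S-1}$.

From then on, store that key $s$ and run the uniform mixture over $\sigma$ on the subsequent data. This loses at most a further factor $2^{-m}$. Its posterior depends only on the sums of $a\,h_s(y)$ within the $m$ groups, which take $O(m\log n)$ bits.

(ii) *The reordered prompt.* Fix the seed and the number $j$ of labelled demonstrations. On $Z^\sharp$, the prediction is a function of $s$ and of the state $V$ after the first $j$ symbols. For each group $i$, compare the predicted masses of the two sets
$$\{(y,a):i(y)=i,\ a=\pm h_s(y)\}.$$
Let $\hat\sigma_i(V,s)$ be the sign with the larger mass, with ties broken in a fixed way.

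Let $E_\sigma$ be the set of states $v$ for which some key $s'$ makes $\hat\sigma(v,s')$ differ from $\sigma$ in fewer than $m/4$ coordinates. For fixed $v$ and uniform $\sigma$, Hoeffding's inequality and a union bound give
$$\Pr_\sigma(v\in E_\sigma)\le2^Se^{-m/8}\le\tfrac14 .$$

For fixed $\sigma$, multiplying each label by $\sigma_{i(y)}$ preserves $U$ and turns $\mu_s$ into the labelled part of $\mu_{s,\sigma}$. Apply goodness to the machine composed with this relabelling. With $s$ uniform, it gives
$$\Pr(V\in E_\sigma\mid\sigma)\le P_0(V\in E_\sigma)+n^{-4}.$$
Averaging over $\sigma$, we find that with probability at least $\frac12$, at least $m/4$ coordinates of $\hat\sigma(V,s)$ are wrong.

*From errors to loss.* Put $\mathsf H^2(p,p'):=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. This quantity does not increase when symbols are grouped. The two sets in group $i$ have true masses $(1\pm\eta\sigma_i)/(4m)$. A wrong coordinate therefore contributes at least
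$$\frac12\cdot\frac{(\sqrt{1+\eta}-\sqrt{1-\eta})^2}{4m}\ge\frac{\eta^2}{8m}$$
to $\mathsf H^2(\mu_{s,\sigma},q(\cdot\mid Z^\sharp))$. The expectation of this distance is thus at least $\eta^2/64$.

For a probability vector $p$ and a subprobability vector $p'$ we have $\mathsf H^2(p,p')\le D(p\|p')$. For any two nonnegative vectors, $\mathsf H^2$ is at most their $\ell^1$ distance. The triangle inequality for $\mathsf H$, under any coupling of the two predictions, now gives
$$\eta^2/64\le2e_t+2\varrho_t .$$
Since $\eta^2\ge S/(9W)$, clause (ii) follows.

For an order-invariant predictor, sum this bound over $t$. The matching upper bound is Fact 2.2, applied to at most $2^{33S}$ tasks on at most $2^{L+1}$ symbols. ∎

### C.2 Proof of Theorem 6.2

(i) Predict as in Appendix C.1 until a key symbol appears. Afterwards predict $\nu_s$, where $s$ is the smallest key seen. This predictor is order invariant and has $2^S+1$ states. On any prompt possible under $\nu_s$, only the first key symbol receives less than its true probability, by a factor $2^{-S-1}$.

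(ii) We may assume $\lambda,\gamma\le n$, since the bound is otherwise negative. We may also assume that $\xi$ is positive on every prompt of length at most $n$ that is possible under the class, since the regret is otherwise infinite.

*Interpolation.* Replace the label mean $\frac12h_s(y)$ in $\nu_s$ by $\alpha h_s(y)$. Let $\Phi(\alpha)$ be the expectation of $\log\xi(Z)$ for a uniform key and a prompt of length $n$ from the resulting task.

At $\alpha=0$ each demonstration has entropy $1+L/2$. At $\alpha=\frac12$ its entropy is smaller by $I(\frac12)/2>\frac1{11}$. Gibbs' inequality gives $\Phi(0)\le-n(1+L/2)$, so
$$\bar R_n(\xi)\ge\frac n{11}-\big(\Phi(\tfrac12)-\Phi(0)\big). \tag{5}$$
We bound the difference in $r$ steps, from $\alpha=i\eta/2$ to $\alpha+\eta/2$, for $i=0,\dots,r-1$.

*One step.* Make each position independently a key symbol, a *probe* or a *background* demonstration, with probabilities $\frac12,\frac14,\frac14$. Give background labels bias $2\alpha\le1$. If the probes have bias $0$, the overall bias is $\alpha$. If they have bias $\eta$, it is $\alpha+\eta/2$.

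Condition on the types of all positions. Since $\xi$ is exchangeable, we may move the probes to the front. Write $A$ for the sequence of probes and $Z'$ for the remainder. Given the key, $Z'$ is independent of $A$ and has the same law in both experiments. Put
$$g_s(A):=\mathbb E\big[\log\xi(AZ')\mid s,A\big].$$

By exchangeability and the odds bound, changing one probe changes $g_s$ by at most $\lambda$. McDiarmid's inequality [19] gives
$$P_0(g_s>\mathbb E_0g_s+u)\le e^{-2u^2/(n\lambda^2)}.$$
Take $u:=\lambda\sqrt{nS}$. The $P_0$-probability that any key has such a deviation is at most $2^Se^{-2S}\le n^{-4}$.

*Passing to the state.* While $q$ reads the probes, add a counter that sums its log-probabilities, each rounded to a multiple of $1/n$. On labelled prompts of a given length, $\log\xi$ varies by at most $n\lambda$. At each time the counter therefore takes at most $n(n\lambda+2\gamma+2)+1\le n^4$ values. So the augmented state $V^+$ fits in $b+L$ bits.

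The counter determines $\log q(A)$ to within one, and the original state determines $q(Z'\mid A)$. There are therefore functions $\hat g_s$ with $|\hat g_s(V^+)-g_s(A)|\le\gamma+1$. The event
$$\big\{\exists s':\ \hat g_{s'}(V^+)>\mathbb E_0g_{s'}+u+\gamma+1\big\}$$
depends only on $V^+$ and has $P_0$-probability at most $n^{-4}$. By goodness, its probability is at most $2n^{-4}$ when the probes have bias $\eta$ and the key is uniform.

Outside this event, $g_s\le\mathbb E_0g_s+u+2\gamma+2$. In all cases, $g_s\le\mathbb E_0g_s+n\lambda$. Averaging over the types gives
$$\Phi(\alpha+\eta/2)-\Phi(\alpha)\le\lambda\sqrt{nS}+2\gamma+3 .$$

*Conclusion.* Sum over the $r\le3\sqrt{W/S}$ steps and substitute into (5). The stated bound follows from $\bar R_n(q)\ge\bar R_n(\xi)-\gamma$ and $W\ge S$. When $\gamma=0$ it is at least $n/11-4\lambda\sqrt{nW}$, which is at least $n/20$ if $W\le n/(10^4\lambda^2)$. ∎

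## Appendix D. Related work and provenance

| Result | Antecedents | Role |
|---|---|---|
| Fact 2.2 | Averaged Bayes predictors [9]; window bounds [10, 1] | Known |
| Theorem 3.1, Corollary 3.2(i) | Memory–sample bounds [3–8] | New to our knowledge: buffer representation, $\eta^{-2}$ dependence and leading constant |
| Corollary 3.2(ii) | Random coding [20] | Known |
| Theorem 4.1 | Window tax [1] | New lower bound for arbitrary state |
| Theorem 5.1 | Order null [1]; stream order [14, 15] | New regret bound, tight up to a constant |
| Theorem 6.2 | Sufficiency and exponential families [16, 17] | New quantitative bound for approximate mixtures |

**Method.** Replacing an arbitrary branching program by one whose states have explicit posteriors is the plan of Raz's proof for parities [3], where the posteriors are affine subspaces. The greedy partition into cores and spread remainders is the spread approximation method [12], which grew from work on sunflowers [11]. Related decompositions turn bounded advice into a few fixed coordinates [13]. The second-moment bound for spread sets is also standard. What is added here is Lemma A.3, which holds simultaneously for all spread laws up to the identification threshold, and its application after every demonstration.

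**Order and form.** Random and adversarial stream orders are known to need different amounts of memory [14], and symmetric streaming computations are studied in [15]. Theorem 5.1 concerns a class on which low regret is attainable in every order, so the cost is due to invariance itself.

The Pitman–Koopman–Darmois theory [16] ties fixed-dimensional sufficient statistics to exponential families. A recent preprint [17] proves an analogue for exactly order-invariant learners whose state is a point estimate and a count. It leaves out richer states and approximate invariance. Theorems 5.1 and 6.2 allow both, and measure the obstruction in regret.
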